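# Mesh Independence of Generalized Bisection with Linear Programming Preconditioners

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Generalized bisection with the interval Gauss–Seidel method encloses all roots of a nonlinear system in a box. The usual bounds on its cost grow exponentially with the number $n$ of unknowns. Kearfott proposed computing each row of the preconditioner from a linear program. We show that this can make the number of bisections independent of $n$.

We assume exact arithmetic, expand about midpoints, and bisect a widest coordinate whenever a sweep fails to halve the radius of the box. A box of radius $R$ is then resolved to a tolerance $\varepsilon<R$ with fewer than $(2R/\varepsilon)^D$ bisections. Here $D$ is an effective dimension of the interval Jacobian matrix, which the algorithm need not know.

We apply this to finite difference discretizations of $-\operatorname{div}(a\nabla u)=g(\xi,u)$ on arbitrary subsets of the $d$-dimensional unit torus, with a uniformly elliptic scalar coefficient $a$. If the enclosures of $\partial g/\partial u$ lie in $[-L,L]$, $L\ge1$, then $D=O(L^{d/2})$ uniformly in the mesh, and this order is best possible for the class.

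The choice of preconditioner is essential. For a periodic Allen–Cahn problem with three solutions, the number of bisections on fine meshes is bounded independently of both $n$ and $\varepsilon$. With inverse preconditioners alone, every bisection rule needs $2^{\Omega(n)}$ bisections on the same problem.

AMS Subject Classification: Primary: 65H10; Secondary: 65G40, 65N22

Key Words: interval arithmetic, Gauss–Seidel method, preconditioners, generalized bisection, mesh independence, semilinear elliptic equations

## 1. Introduction and Motivation.

We consider the following problem.

*Given a box $\mathbf B\subset\mathbb R^n$, a $C^1$ map $F:\mathbf B\to\mathbb R^n$ and $\varepsilon>0$, compute a short list of boxes of radius at most $\varepsilon$ which is guaranteed to cover every solution of*

$$F(X)=0,\qquad X\in\mathbf B. \tag{1.1}$$

The standard approach contracts boxes with the interval Gauss–Seidel method and bisects them when contraction fails. The preconditioner is usually the inverse of the midpoint of the interval Jacobian matrix [5]. Cost analyses such as [7] and [14] determine how small a box must be before the tests succeed, and lead to counts which are exponential in $n$.

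Such counts say little about discretized boundary value problems, where $n$ is large by design. Schwandt [12] treats nonlinear Poisson equations in which diagonal dominance makes preconditioning unnecessary. Problems with several solutions lie outside that theory. The mesh independence principle for Newton's method [1] does apply to them, but only near a given solution.

Kearfott [8] introduced the *C-preconditioner*, whose rows solve linear programs and depend on the widths of the current box. He proved optimality properties of a single step and observed large savings on small test problems. Linear programming has also been effective in experiments on systems with many linear terms [15], and bound tightening which appears insensitive to the mesh is reported in [9]. We know of no earlier bound, independent of the mesh, on the number of boxes for a general purpose method of this kind.

In this paper we prove such a bound for generalized bisection with the C-preconditioner. For the semilinear elliptic difference equations of Section 4, the exponent $n$ is replaced by $O(L^{d/2})$, where $L$ bounds the derivative of the nonlinearity. This is the order of the number of eigenvalues of the Laplacian below $L$. No monotonicity, nondegeneracy or boundary regularity is assumed. We also prove, on periodic problems, that the classical preconditioners admit no such bound.

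It is well known that elliptic problems have finitely many essential degrees of freedom. This underlies Amann's reduction [2] and the determining nodes of Foias and Temam [4]. Houska and Chachuat [6] obtain run time bounds independent of the number of variables for a global optimization algorithm designed for Hilbert spaces. Our algorithm is given no reduction, basis or geometry. It sees only values of $F$ and interval Jacobian matrices. The linear programs exploit elliptic regularity through duality, and the ordinary bisection rule then selects determining nodes.

Section 2 contains notation and two facts about a single step. In Section 3 we bound the number of bisections for an arbitrary system. Section 4 treats elliptic problems, and Section 5 gives the lower bounds for the classical preconditioners. Examples appear in Section 6 and conclusions in Section 7.

## 2. Notation and Underlying Results.

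Boldface denotes intervals, boxes and interval matrices. The current box $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)$ has midpoint $M=(m_j)$, vector of radii $r=(r_j)$, and radius $r(\mathbf X)=\max_j r_j$. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\vec 1$ for the vector of ones. Absolute values and inequalities are taken entrywise. Arithmetic is exact.

The interval Jacobian matrix $\mathbf A=\mathbf F'(\mathbf X)$ contains $F'(X)$ for all $X\in\mathbf X$. We write $\mathbf A=[A^c-\Delta,\,A^c+\Delta]$, with columns $A^c_j$ and $\Delta_j$. We assume that a fixed interval matrix $\mathbf A_0$ contains $\mathbf F'(\mathbf X)$ for all $\mathbf X\subseteq\mathbf B$. For an inclusion monotone extension we may take $\mathbf A_0=\mathbf F'(\mathbf B)$.

For a row vector $y$, the entries of $y\mathbf A$ and their magnitudes are

$$\mathbf G_j=yA^c_j+[-1,1]\,|y|\Delta_j,\qquad |\mathbf G_j|=|yA^c_j|+|y|\Delta_j .$$

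The Gauss–Seidel step for coordinate $i$, in extended interval arithmetic, is

$$\bar{\mathbf x}_i=m_i-\Big[yF(M)+\sum_{j\ne i}\mathbf G_j(\mathbf x_j-m_j)\Big]\Big/\mathbf G_i,\qquad \mathbf x_i\leftarrow\mathbf x_i\cap\bar{\mathbf x}_i. \tag{2.1}$$

The step retains the $i$-th coordinate of every $X\in\mathbf X$ such that

$$y\big(F(M)+\tilde A(X-M)\big)=0\quad\text{for some }\tilde A\in\mathbf A. \tag{2.2}$$

In particular, by the mean value theorem, it loses no roots.

The C-preconditioner of [8] uses a row $y$ which attains

$$\rho_i=\min\Big\{\sum_{j\ne i}|\mathbf G_j|\,r_j\ :\ \inf\mathbf G_i=1\Big\}. \tag{2.3}$$

By homogeneity the constraint may be relaxed to $\inf\mathbf G_i\ge1$, so (2.3) is a linear program. If it is infeasible, we put $\rho_i=\infty$ and skip the step. The first lemma is essentially contained in [8, Theorem 3.5].

**Lemma 2.1.** *After a step with the C-preconditioner, $\mathbf x_i$ is empty or has radius at most $\max\{\rho_i,\,r_i/2\}$.*

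*Proof of Lemma 2.1.* The numerator in (2.1) is $yF(M)+[-\rho_i,\rho_i]$, and the denominator has lower endpoint 1. If the numerator contains zero, the quotient equals the numerator. Otherwise $\bar{\mathbf x}_i$ lies on one side of $m_i$. ∎

The second lemma is a standard separation argument. It supplies a vector which accounts for any failure to contract.

**Lemma 2.2.** *Suppose $0<a\le\min\{\rho_i,r_i\}$. Then there is a vector $V=(v_j)$ with*

$$v_i=a,\qquad |V|\le r,\qquad |A_0^cV|\le\Delta_0\,r,$$

*where $A_0^c$ and $\Delta_0$ are the midpoint and radius of $\mathbf A_0$.*

*Proof of Lemma 2.2.* Let $\tilde r$ be $r$ with $r_i$ replaced by $a$. The set

$$Z=\Big\{\sum_{j\ne i}A^c_jv_j+E\ :\ |v_j|\le r_j,\ |E|\le\Delta\tilde r\Big\}$$

is compact, convex and symmetric about zero. If $aA^c_i\notin Z$, some $y$ satisfies

$$a\,yA_i^c>\sum_{j\ne i}|yA^c_j|\,r_j+|y|\Delta\tilde r .$$

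This says that $a\inf\mathbf G_i>\sum_{j\ne i}|\mathbf G_j|r_j$. Rescaling $y$ gives $\rho_i<a$, a contradiction.

Hence $-aA_i^c\in Z$, which gives $V$ with $v_i=a$, $|V|\le r$ and $|A^cV|\le\Delta r$. Finally, $\mathbf A\subseteq\mathbf A_0$ means $|A_0^c-A^c|\le\Delta_0-\Delta$, so $|A^c_0V|\le\Delta_0r$. ∎

## 3. The C-Preconditioner and the Number of Bisections.

Fix $0<\varepsilon<r(\mathbf B)$ and $0<\vartheta\le1$.

**Algorithm 3.1.** Begin with $\mathbf B$ on a stack. While the stack is nonempty, remove a box $\mathbf X$, set $b=r(\mathbf X)$ and $\mathbf A=\mathbf F'(\mathbf X)$, and perform the following *pass*. The pass ends as soon as the box is discarded or output.

1. If some row $y$ has $yF(M)>\sum_j|\mathbf G_j|r_j$, discard $\mathbf X$.
2. If $b\le\varepsilon$, output $\mathbf X$.
3. For $i=1,\dots,n$, apply (2.1) with the C-preconditioner, using the current midpoint and radii. Discard $\mathbf X$ if it becomes empty. Call $i$ *stalled* if $\mathbf x_i$ keeps more than half of its radius.
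4. If now $r(\mathbf X)\le b/2$, return $\mathbf X$ to the stack. Otherwise choose a stalled $i$ with $r_i>\vartheta b/2$, bisect $\mathbf x_i$ at its midpoint, and stack both halves.

*Remark 1:* A pass requires one interval Jacobian matrix, at most $n+1$ values of $F$, and at most $n+1$ linear programs with $O(n)$ variables. Step 1 is a linear programming exclusion test in the spirit of [15] and of the S-preconditioners of [8]. It discards only boxes without roots.

*Remark 2:* A widest coordinate is always admissible in Step 4, with $\vartheta=1$. One may also maximize a weighted radius over the stalled coordinates, as in the maximal smear rule of [8], provided the ratio of any two weights is at least $\vartheta$.

Lemma 2.2 leads us to the polytope

$$P=\{V:\ \|V\|\le1,\ |A_0^cV|\le\Delta_0\vec 1\,\}.$$

For $0<\delta\le1$, define the *effective dimension* $D_\delta$ to be the greatest length of a sequence of points $V^1,V^2,\ldots\in P$ and indices $i_1,i_2,\ldots$ such that

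$$v^s_{i_s}\ge\delta\ \text{ for all } s,\qquad v^s_{i_s}-|v^t_{i_s}|\ge\delta\ \text{ for all } s<t. \tag{3.1}$$

These points are at mutual distance at least $\delta$, so $D_\delta$ is finite. The definition is a variant of the eluder dimension of Russo and Van Roy [11].

**Theorem 3.2.** *Let $D=D_{\vartheta/8}$ and $k=\lceil\log_2(r(\mathbf B)/\varepsilon)\rceil$. The output of Algorithm 3.1 covers all roots in $\mathbf B$. The algorithm makes fewer than*

$$2^{Dk}\le\big(2r(\mathbf B)/\varepsilon\big)^{D}$$

*bisections, and at most $(k+2)2^{Dk}$ passes.*

*Proof of Theorem 3.2.* No step loses a root. To count, follow one chain of nested boxes from $\mathbf B$. Each pass with $b>\varepsilon$ has $b$ in one of the $k$ ranges $(R/2,R]$, where $R=2^{-l}r(\mathbf B)$ and $0\le l<k$.

Fix a range, and number the bisecting passes of the chain in that range by $t=1,2,\ldots$. Let pass $t$ bisect coordinate $i_t$, whose radius just before the bisection is $a_t$. Then $a_t>\vartheta R/4$.

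Since $i_t$ was stalled, Lemma 2.1 shows that $a_t\le\rho_{i_t}$ at the time of its Gauss–Seidel step. Apply Lemma 2.2 to the box as it was at that time, and divide the resulting vector by $R$. We obtain $V^t\in P$ with $v^t_{i_t}=a_t/R$.

For $s<t$, coordinate $i_s$ of that box had radius at most $a_s/2$. Therefore

$$v^s_{i_s}-|v^t_{i_s}|\ge\frac{a_s}{2R}>\frac\vartheta8 .$$

Thus (3.1) holds, and the chain has at most $D$ bisections in each range. The bisection tree has depth at most $Dk$, and so has at most $2^{Dk}$ leaves.

A pass without bisection either ends its chain or at least halves the radius. A chain therefore contains at most one such pass per range, and at most one more with $b\le\varepsilon$. The bound on the number of passes follows. ∎

The next lemma is our main tool for estimating $D_\delta$.

**Lemma 3.3.** *Suppose the indices can be split into $\nu$ classes so that $|v_i-v_j|\le\delta/2$ whenever $V\in P$ and $i,j$ are in the same class. Then $D_\delta\le2\nu/\delta$.*

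*Proof of Lemma 3.3.* If $s<t$ in (3.1) and $i_s,i_t$ are in the same class, then

$$v^t_{i_t}\le|v^t_{i_s}|+\delta/2\le v^s_{i_s}-\delta/2 .$$

All the numbers $v^t_{i_t}$ lie in $[\delta,1]$, so each class occurs at most $2/\delta$ times. ∎

For nondegenerate problems, bisection stops at a scale independent of $\varepsilon$. Call the problem *$K$-regular* if there is a matrix $T$ such that, for every $\mathbf X\subseteq\mathbf B$ and $\mathbf A=\mathbf F'(\mathbf X)$,

(i) $\big\||TA^c|+|T|\Delta\big\|\le K$;

(ii) $\big\||T|\Delta\big\|\le K\,r(\mathbf X)$; and

(iii) either $\|TF(M)\|>1/K$, or $TF'(M)$ has an inverse of norm at most $K$.

The algorithm is given neither $T$ nor $K$.

**Theorem 3.4.** *Suppose the problem is $K$-regular, and let $k_0=\max\{0,\lceil\log_2(6K^2r(\mathbf B))\rceil\}$. Then, for every $\varepsilon$, Algorithm 3.1 makes fewer than $2^{Dk_0}$ bisections and at most $(k+2)2^{Dk_0}$ passes.*

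*Proof of Theorem 3.4.* By the preceding proof, it suffices to show that no pass with $b\le1/(6K^2)$ bisects.

Suppose the box survives Step 1. Taking for $y$ the rows of $\pm T$, we obtain from (i)

$$\|TF(M)\|\le Kb. \tag{3.2}$$

Since $Kb\le1/K$, condition (iii) lets us form $Y=(TF'(M))^{-1}T$. Every $\tilde A\in\mathbf A$ satisfies $|Y\tilde A-I|\le2|Y|\Delta$. By (ii), the row sums of the right member are at most $2K^2b\le1/3$.

The $i$-th row of $Y$ thus has $\inf\mathbf G_i\ge2/3$ and $\sum_{j\ne i}|\mathbf G_j|r_j\le b/3$ throughout Step 3. Hence $\rho_i\le b/2$ for every $i$. By Lemma 2.1, the sweep leaves a box of radius at most $b/2$. ∎

## 4. Elliptic Problems.

Let $h=1/N$ with $N\ge3$. Let $\mathbb T_h$ be the grid of spacing $h$ on the unit torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, with distances measured in the maximum norm. Let $\Omega$ be any nonempty set of $n$ grid nodes. Give each pair of neighbors $i\sim j$ a coefficient $a_{ij}=a_{ji}\in[1,\Lambda]$, and define

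$$(HV)_i=h^{-2}\sum_{j\sim i}a_{ij}(v_i-v_j),\qquad i\in\Omega,$$

where $v_j=0$ for $j\notin\Omega$. The choice $\Omega=\mathbb T_h$ gives periodic conditions. Other choices include the Dirichlet problem on any subdomain of the unit cube. We consider

$$F_i(X)=(HX)_i-g_i(x_i),\qquad \mathbf F'(\mathbf X)=H-\operatorname{diag}\big(\mathbf g_i'(\mathbf x_i)\big). \tag{4.1}$$

Here $\mathbf g_i'(\mathbf x_i)$ encloses the range of $g_i'$ on $\mathbf x_i$, and is assumed to lie in $[-L,L]$, with $L\ge1$. Taking $\mathbf A_0=H+\operatorname{diag}([-L,L])$, we have

$$P=\{V:\ \|V\|\le1,\ \|HV\|\le L\}.$$

**Theorem 4.1.** *There is a constant $C$, depending only on $d$, $\Lambda$ and $\vartheta$, such that Algorithm 3.1 applied to (4.1) makes fewer than*

$$\big(2r(\mathbf B)/\varepsilon\big)^{CL^{d/2}}$$

*bisections. The number of passes is at most $k+2$ times this quantity. The output covers all roots in $\mathbf B$, and the midpoint of each output box satisfies $\|(I+H)^{-1}F(M)\|\le(2+L)\varepsilon$.*

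We use one published estimate, the heat kernel bound of [3] in the lattice form given in [13]. For the continuous time walk on $\mathbb Z^d$ with symmetric nearest neighbor jump rates in $[1,\Lambda]$, the transition probabilities satisfy

$$p_t(i,j)\le C_1t^{-d/2}\exp\big(-|i-j|/(C_1\sqrt t)\big),\qquad t\ge1,$$

where $C_1$ depends only on $d$ and $\Lambda$.

Extend the $a_{ij}$ periodically, rescale, and sum over periodic images. Killing the walk outside $\Omega$ only decreases its transition probabilities. We obtain, with $C_0=C_0(d,\Lambda)$,

$$0\le(e^{-sH})_{ij}\le C_0\Big(\frac h{\sqrt s}\Big)^d\exp\Big(-\frac{\operatorname{dist}(i,j)}{C_0\sqrt s}\Big),\qquad h^2\le s\le1. \tag{4.2}$$

The matrix $e^{-sH}$ is symmetric, and its row sums are at most 1.

Let $p_i$ and $q_i$ be the $i$-th rows of $e^{-sH}$ and $e^{-2sH}$, extended by zero to $\mathbb T_h$. We have $q_i=p_ie^{-sH}$ and $\lambda e^{-2s\lambda}\le1/s$ for $\lambda\ge0$. The spectral theorem and (4.2) therefore give, for $h^2\le s\le1$,

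$$\sum_{\text{edges }j\sim l}\big(q_i(j)-q_i(l)\big)^2\le h^2\,q_iHq_i^{\mathsf T}\le\frac{h^2}s\|p_i\|_2^2\le C_0\Big(\frac h{\sqrt s}\Big)^{d+2}. \tag{4.3}$$

Near an irregular boundary, the elements of $P$ need not be equicontinuous. We therefore group the nodes by their rows $q_i$ as well as by position.

**Lemma 4.2.** *For (4.1), $D_\delta\le C(d,\Lambda,\delta)\,L^{d/2}$.*

*Proof of Lemma 4.2.* Put $s=\delta/(16L)$ and $\ell=\sqrt s$. If $\ell<h$, then $n<\ell^{-d}$, and we apply Lemma 3.3 with one node in each class. So assume $h\le\ell$.

For $V\in P$ we have $\|V-e^{-2sH}V\|\le2s\|HV\|\le\delta/8$. Hence

$$|v_i-v_j|\le\delta/4+\|q_i-q_j\|_1 .$$

By Lemma 3.3, it suffices to split the rows $q_i$ into $C\ell^{-d}$ classes of diameter at most $\delta/4$ in $\|\cdot\|_1$.

We first truncate the rows. For $t\ge1$, a ball of radius $t\ell$ contains at most $(3t\ell/h)^d$ nodes. By (4.2), there is thus a $\kappa=\kappa(d,\Lambda,\delta)\ge1$ such that $q_i$ has mass at most $\delta/32$ at distances greater than $\kappa\ell$ from $i$.

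We next average the rows over small blocks. Let $0<\sigma\le1$, to be fixed below, and put $\beta=\max\{1,\lfloor\sigma\ell/h\rfloor\}$. Then $\sigma\ell/2\le\beta h\le\ell$. Partition $\mathbb T_h$ into rectangular blocks whose sides have between $\beta$ and $2\beta-1$ nodes. Let $\bar q_i$ be obtained by averaging $q_i$ on each block.

If $\beta=1$, then $\bar q_i=q_i$. Otherwise $\beta\le\sigma\ell/h$, and the graph Laplacian of each block has spectral gap at least $4\sin^2(\pi/(4\beta))\ge\beta^{-2}$. In both cases (4.3) gives

$$\|q_i-\bar q_i\|_2^2\le C_0\,\sigma^2(h/\ell)^d. \tag{4.4}$$

Now split $\Omega$ into at most $(2/\ell)^d$ sets $Q$ of diameter at most $\ell$. For each $Q$, let $U$ be the union of the blocks having a node within distance $\kappa\ell$ of $Q$. The set $U$ lies in a ball of radius $(\kappa+3)\ell$. It therefore has at most $(12\kappa\ell/h)^d$ nodes and at most $\mu=(24\kappa/\sigma)^d$ blocks. By (4.4) and the Cauchy–Schwarz inequality,

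$$\sum_{j\in U}|q_i(j)-\bar q_i(j)|\le(12\kappa)^{d/2}C_0^{1/2}\sigma .$$

Fix $\sigma=\sigma(d,\Lambda,\delta)$ so that this is at most $\delta/32$.

Each $q_i$ with $i\in Q$ is now within $\delta/16$, in $\|\cdot\|_1$, of the restriction of $\bar q_i$ to $U$. These restrictions lie in the unit ball of a normed space of dimension at most $\mu$. By the usual volume argument, that ball is covered by at most $(1+32/\delta)^\mu$ balls of radius $\delta/16$. Assign each $i\in Q$ to a ball which contains its restriction. The resulting classes of rows have diameter at most $\delta/4$, and there are at most $(2/\ell)^d(1+32/\delta)^\mu$ of them in all. ∎

*Proof of Theorem 4.1.* The counts follow from Theorem 3.2 and Lemma 4.2. For the last assertion, let

$$T=(I+H)^{-1}=\int_0^\infty e^{-s}e^{-sH}\,ds. \tag{4.5}$$

Then $T\ge0$, $\|T\|\le1$ and $TH=I-T$. So condition (i) holds with $K=2+L$. Output boxes have survived Step 1, and (3.2), which uses only (i), applies to them. ∎

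The order of the exponent in Theorem 4.1 cannot be improved by any algorithm.

**Theorem 4.3.** *Let $\sqrt L\ge\pi\sqrt d+2$ and $h\le L^{-1/2}$. There is a problem (4.1), with $\Lambda=1$, $\mathbf B=[-1,1]^n$ and $\Omega$ a union of disjoint cubes, whose roots cannot be covered by fewer than $\varepsilon^{-cL^{d/2}}$ boxes of radius $\varepsilon<1$. Here $c=c(d)>0$.*

*Proof of Theorem 4.3.* Let $\beta=\lceil\pi\sqrt{d/L}/h\rceil$. The least Dirichlet eigenvalue of a cube with $\beta$ nodes per side is simple, and it is at most $d\pi^2/(\beta h)^2\le L$. Call it $\lambda$.

Since $(\beta+1)h\le(\pi\sqrt d+2)L^{-1/2}\le1$, the grid holds $\mu=\lfloor N/(\beta+1)\rfloor^d\ge cL^{d/2}$ such cubes, no two adjacent. Let $\Omega$ be their union, and let $g_i(x)=\lambda x$. The set of roots in $\mathbf B$ is isometric to $[-1,1]^\mu$ in the maximum norm. By comparison of volumes, covering it requires at least $\varepsilon^{-\mu}$ boxes. ∎

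We finally show how nondegeneracy of the continuous problem removes the dependence on $\varepsilon$. Solutions of differential equations are understood to be continuous weak solutions.

**Theorem 4.4.** *Let $\Omega=\mathbb T_h$, $a_{ij}=1$, $\mathbf B=[-R,R]^n$ and $g_i(x)=g(i,x)$, where $g$ and $g_x$ are continuous on $\mathbb T\times[-R,R]$. Suppose that $\mathbf g_i'(\mathbf x)$ has radius at most $L'r(\mathbf x)$, with $L$ and $L'$ independent of $h$. Suppose also that, for every solution of*

$$-\nabla^2u=g(\cdot,u),\qquad |u|\le R,$$

*the equation $-\nabla^2v=g_x(\cdot,u)v$ has only the zero solution. Then, for all sufficiently small $h$, Algorithm 3.1 makes $O(1)$ bisections and $O(\log(2R/\varepsilon))$ passes. The constants are independent of $h$ and $\varepsilon$.*

*Proof of Theorem 4.4.* By Theorem 3.4 and Lemma 4.2, it suffices to prove $K$-regularity with a single $K$ for all small $h$. Take $T$ from (4.5). Conditions (i) and (ii) hold when $K\ge\max\{2+L,L'\}$.

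For (iii) we need a compactness fact. Suppose $h\to0$ and the grid functions $W=W_h$ satisfy $\|W\|,\|HW\|\le C$. By translation invariance, (4.3) and the Cauchy–Schwarz inequality give $\|q_i-q_j\|_1\le C(s)h$ for $i\sim j$. Hence, whenever $h^2\le s\le1$,

$$|w_i-w_j|\le4sC+C'(s)\operatorname{dist}(i,j)\qquad\text{for all } i,j.$$

By the Arzelà–Ascoli theorem, a subsequence of the multilinear interpolants of the $W_h$ converges uniformly to a continuous function.

If no single $K$ gives (iii) for all small $h$, there is a sequence $h\to0$, with points $M\in\mathbf B$ and vectors $V$ of norm 1, such that

$$\|TF(M)\|\to0,\qquad\|TF'(M)V\|\to0 .$$

Write $g(M)=(g_i(m_i))$ and put $W=T(M+g(M))$. Then $M-W=TF(M)\to0$, and $HW=M+g(M)-W$ is bounded. Along a subsequence, $W$ and $M$ thus converge uniformly to a continuous $u$ with $|u|\le R$. Summing the equation for $HW$ against smooth test functions and passing to the limit gives $-\nabla^2u=g(\cdot,u)$.

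The same argument applies to $T(V+g_x(M)V)$, which differs from $V$ by $TF'(M)V$. It gives a function $v$ with $\max|v|=1$ and $-\nabla^2v=g_x(\cdot,u)v$. This contradicts the hypothesis. ∎

## 5. The Classical Preconditioners.

In this section $\Omega=\mathbb T_h$, so $n=h^{-d}$. We take $a_{ij}=1$, $\mathbf B=[-R,R]^n$ and $\varepsilon<R$, and all $g_i$ equal one function $g$. We assume that, for some $\alpha>0$,

$$g'\text{ takes both values }\pm\alpha\text{ on }[-R,R],\qquad |g(0)|<\alpha R. \tag{5.1}$$

Call $y$ an *inverse row* for coordinate $i$ if

$$y\big(H-\operatorname{diag}(\lambda_j)\big)=e_i^{\mathsf T}\quad\text{for some }\lambda_1,\dots,\lambda_n\in[-L,L]. \tag{5.2}$$

This includes the $i$-th row of the inverse of the midpoint matrix, of $F'(M)$, or of any other nonsingular matrix in $\mathbf F'(\mathbf X)$. Such a row spreads its weight over many equations, and so cannot profit from a few narrow coordinates.

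**Lemma 5.1.** *Under (5.1), there is a $\theta\in(0,1)$, independent of $h$, such that the following holds for all small $h$. If $\mathbf X\subseteq\mathbf B$ differs from $\mathbf B$ in at most $\theta n-1$ coordinates, then no step (2.1) with an inverse row changes $\mathbf X$.*

*Proof of Lemma 5.1.* Let $y$ satisfy (5.2). Let $Z$ consist of $i$ and the coordinates in which $\mathbf X$ differs from $\mathbf B$, so that $|Z|\le\theta n$. Put

$$\gamma=\alpha R-|g(0)|,\qquad \Gamma=3LR+\max_{[-R,R]}|g| .$$

Since $H\vec1=0$, (5.2) gives $\sum_jy_j\lambda_j=-1$, and hence $1\le L\|y\|_1$. With $T$ as in (4.5), it also gives

$$y=\big(e_i^{\mathsf T}+y\operatorname{diag}(1+\lambda_j)\big)T .$$

Therefore

$$\sum_{j\in Z}|y_j|\le(1+2L)\,\omega\,\|y\|_1,\qquad\text{where }\ \omega=\max_l\sum_{j\in Z}T_{lj}.$$

The largest entry of $e^{-sH}$ does not increase with $s$. Splitting the integral in (4.5) at $s_0\in[h^2,1]$ and using (4.2), we find $\omega\le s_0+C_0s_0^{-d/2}\theta$. Choosing first $s_0$ and then $\theta$ small, we obtain

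$$\sum_{j\in Z}|y_j|\le\frac{\gamma}{\gamma+\Gamma}\,\|y\|_1. \tag{5.3}$$

Fix $t\in\mathbf x_i$. Let $X\in\mathbf X$ have $x_i=t$, and let $\tilde A=H-\operatorname{diag}(\tilde\lambda_j)$ with $\tilde\lambda_j\in\mathbf g'(\mathbf x_j)$. By (5.2) and $\sum_j y_j\lambda_j=-1$, the left member of (2.2) equals $\sum_jy_j\eta_j$, where

$$\eta_j=\lambda_j(x_j-t)-g(m_j)-\tilde\lambda_j(x_j-m_j).$$

We always have $|\eta_j|\le\Gamma$. For $j\notin Z$ we have $m_j=0$, and we may take $\tilde\lambda_j=\pm\alpha$ so that $|\lambda_j-\tilde\lambda_j|=|\lambda_j|+\alpha$. One of the choices $x_j=\pm R$ then gives $\eta_j\ge\gamma$, and the other gives $\eta_j\le-\gamma$.

These choices are independent for different $j$. By (5.3), $\sum_jy_j\eta_j$ thus takes both a nonnegative and a nonpositive value. The admissible pairs $(X,\tilde A)$ form a connected set, so (2.2) holds for one of them. Hence the step retains $t$. ∎

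By a *cut* we mean the division of any one coordinate interval in two, at any point.

**Theorem 5.2.** *Assume (5.1), and let $h$ be small. Consider any method which starts from $\mathbf B$, changes boxes only by cuts and by steps (2.1) with inverse rows, and continues until every box is empty or has radius at most $\varepsilon$. It makes at least $2^{\lfloor\theta n\rfloor}-1$ cuts.*

*Proof of Theorem 5.2.* By Lemma 5.1 and induction, a box produced by fewer than $\lfloor\theta n\rfloor$ cuts is never contracted. It has radius $R$, so it must be cut again. The tree of cuts is therefore complete to depth $\lfloor\theta n\rfloor$. ∎

One might hope to repair this by also using the unpreconditioned rows $y=e_i^{\mathsf T}$, or by adding exclusion tests. For $d\ge3$ this does not restore mesh independence. The reason is that a single node has small capacity, as in the crushed ice problem [10].

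**Theorem 5.3.** *Let $d\ge3$, $g(x)=x-x^3$ and $R=2$, and let $h$ be small. Allow the method of Theorem 5.2 also to use the row $e_i^{\mathsf T}$ for coordinate $i$, and to discard any box which contains no root. It still makes at least $cn^{1-2/d}$ cuts, with $c>0$ independent of $h$. If it always bisects a widest coordinate at its midpoint, it makes at least $2^{cn^{1-2/d}}$ cuts.*

*Proof of Theorem 5.3.* Here (5.1) holds with $\alpha=1$, and zero is a root. For a set $S$ of nodes, consider the vectors $W$ such that

$$0\le W\le2,\qquad w_j=0\ \text{ for } j\in S,\qquad HW\le W/2 .$$

The off-diagonal entries of $H$ are nonpositive, so this nonempty compact set is closed under entrywise maxima. Let $W=W^S$ be its largest element. It decreases as $S$ grows. We first show that

$$\#\{j:\ w_j<2\}\le9d\,|S|\,h^{-2}. \tag{5.4}$$

If $j\notin S$ and $w_j<2$, then $(HW)_j=w_j/2$, since otherwise $w_j$ could be increased. In particular, $W$ vanishes at all neighbors of $Z_0=\{j\notin S:w_j=0\}$. Thus every edge leaving $Z_0$, and every edge leaving $\{j:w_j>0\}$, ends in $S$.

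Consider the sum of $(HW)_j/w_j$ over the nodes with $w_j>0$. An edge joining two such nodes contributes $h^{-2}(2-w_j/w_l-w_l/w_j)\le0$, so the sum is at most $2d|S|h^{-2}$. Its terms are nonnegative where $w_j=2$, and equal $1/2$ where $0<w_j<2$. Hence at most $4d|S|h^{-2}$ nodes have $0<w_j<2$.

Suppose next that $|Z_0|>4d|S|h^{-2}$. The indicator vector of $Z_0$ then has Rayleigh quotient less than $1/2$. So the principal submatrix of $H$ on $Z_0$ has a nonnegative eigenvector with eigenvalue less than $1/2$. Scaled and extended by zero, this vector is admissible, which contradicts the maximality of $W$. This proves (5.4).

Let $\mu=\lfloor(\theta n-1)h^2/(9d)\rfloor$. We claim that a box which contains zero, and has been produced with at most $\mu$ cuts, satisfies

$$\mathbf x_j\supseteq[-w^S_j,\,w^S_j]\quad\text{for all }j, \tag{5.5}$$

where $S$ is the set of coordinates cut so far. This holds for $\mathbf B$, and it is preserved on passing to a piece of a cut which contains zero. By (5.4) and Lemma 5.1, it is preserved by steps with inverse rows.

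Consider a step with the row $e_i^{\mathsf T}$, and write $w=w_i$ and $m=m_i$. There is a $\tilde\lambda\in\mathbf g'(\mathbf x_i)$ with

$$g(m)+\tilde\lambda(w-m)\ge w/2 .$$

Indeed, if $w\le2/3$, the mean value theorem lets us make the left member equal to $g(w)\ge5w/9$. If $w>2/3$, then $|m|\le(2-w)/2<2/3$, and $\tilde\lambda=g'(0)=1$ gives $w-m^3\ge5w/9$.

For small $h$, the affine function

$$t\mapsto h^{-2}\sum_{j\sim i}(t-w_j)-g(m)-\tilde\lambda(t-m)$$

is increasing. It is nonpositive at $t=w$, because $(HW)_i\le w/2$. Its zero is therefore at least $w$, and this zero belongs to $\bar{\mathbf x}_i$. The same argument with signs reversed gives a point of $\bar{\mathbf x}_i$ which is at most $-w$. The denominator in (2.1) is positive, so $\bar{\mathbf x}_i$ is an interval. This proves (5.5).

By (5.4) and (5.5), every such box still has a coordinate equal to $[-2,2]$. It also contains a root, so it must be cut again. This gives at least $\mu+1$ cuts. Under the widest coordinate rule, each of these cuts is made at zero and both halves contain the root. That gives at least $2^{\mu+1}-1$ cuts. Since $nh^2=n^{1-2/d}$, the theorem follows. ∎

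*Remark:* The second count in Theorem 5.3 uses the fact that a root lies at the center of $\mathbf B$. Theorem 5.2 and the first count hold wherever the cuts are placed. Also, the counts in Theorem 4.1 do not use Step 1 of Algorithm 3.1, so the contrast with Theorem 5.2 is due to the preconditioner alone.

## 6. Some Examples.

We take $\vartheta=1$ and $\delta=1/8$.

*Example 1. The periodic Allen–Cahn equation.* Consider $-\nabla^2u=u-u^3$ on $\mathbb T$, with $\mathbf B=[-2,2]^n$. Let $\mathbf g'(\mathbf x)$ be the exact range of $1-3x^2$, so that $L=11$ and $L'=12$. If $u$ is a solution with mean $\bar u$, then $g'\le1$ gives

$$4\pi^2\!\int(u-\bar u)^2\le\int|\nabla u|^2=\int\big(g(u)-g(\bar u)\big)(u-\bar u)\le\int(u-\bar u)^2 .$$

The only solutions are therefore the constants $0$ and $\pm1$. They are nondegenerate, because $g'(0)=1$ and $g'(\pm1)=-2$ are not eigenvalues of $-\nabla^2$. As $h\to0$, Theorems 4.4, 5.2 and 5.3 give the following counts, uniformly in $\varepsilon<2$.

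| Preconditioner | Bisection rule | Number of bisections |
|---|---|---|
| C-preconditioner (Algorithm 3.1) | widest coordinate | $O(1)$ |
| inverse | any | at least $2^{cn}$ |
| inverse and identity, $d\ge3$ | widest coordinate | at least $2^{cn^{1-2/d}}$ |
| inverse and identity, $d\ge3$ | any | at least $cn^{1-2/d}$ |

*Example 2. Brown's almost linear function.* This system gave the largest savings in [8]. Its equations are $x_i+\sum_jx_j=n+1$ for $i<n$, together with $\prod_jx_j=1$. The first $n-1$ rows of $\Delta_0$ vanish, so $v_1=\dots=v_{n-1}$ on $P$. Lemma 3.3 applies with two classes and gives $D_\delta\le32$, for every $n$ and every initial box.

*Example 3. Compact fixed point problems.* Consider $U=J\Phi(U)$, where $J$ is a matrix. Suppose the interval Jacobian matrices of $\Phi$ lie in one interval matrix whose magnitude has norm at most $L$. Put $\tau=2L/\delta$, and pose the problem in the unknowns $(U,Z)$ as

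$$U-\tau JZ=0,\qquad \tau Z-\Phi(U)=0 .$$

For $(V,W)\in P$, the second block gives $\|\tau W\|\le L$, so $\|W\|\le\delta/2$. The indices in (3.1) therefore all belong to $U$. The first block shows that $V$ lies in the image of the unit cube under $LJ$. Hence $D_\delta$ is at most the greatest number of points of that image at mutual distance at least $\delta$.

For instance, take the Nyström matrices $J_{ij}=\omega_j\,\psi(\xi_i,\xi_j)$, where $\psi$ is continuous on $[0,1]^2$ and $\sum_j|\omega_j|$ is bounded. Their images are restrictions of one bounded equicontinuous family of functions, so $D_\delta$ is bounded independently of $n$. For initial boxes of bounded radius, Theorem 3.2 thus gives mesh independence for Hammerstein integral equations posed in this form.

## 7. Summary, Conclusions, and Future Work

The cost of generalized bisection with the C-preconditioner is bounded in terms of an effective dimension of the interval Jacobian matrix. For the elliptic problems (4.1), that dimension is $O(L^{d/2})$ on every mesh. At a fixed tolerance, the number of interval Jacobian evaluations is then bounded independently of $n$, and the number of linear programs is $O(n)$. Inverse preconditioners alone can require exponentially many bisections, even when there are only three solutions.

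The constant in Lemma 4.2 is very large, and our bounds should not be read as predictions of running time. We have not analyzed rounding errors, and the cost of each linear program still grows with $n$.

Two questions remain. The first is whether mesh independence survives when the linear programs are restricted to sparse rows, as proposed in [8]. The second is whether the exponential count in Theorem 5.3 holds for every bisection rule.

## Bibliography

1. Allgower, E. L., Böhmer, K., Potra, F. A., and Rheinboldt, W. C. A mesh-independence principle for operator equations and their discretizations, *SIAM J. Numer. Anal.* **23** (1986), 160–169.

2. Amann, H. Saddle points and multiple solutions of differential equations, *Math. Z.* **169** (1979), 127–166.

3. Carlen, E. A., Kusuoka, S., and Stroock, D. W. Upper bounds for symmetric Markov transition functions, *Ann. Inst. H. Poincaré Probab. Statist.* **23** (1987), 245–287.

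4. Foias, C., and Temam, R. Determination of the solutions of the Navier–Stokes equations by a set of nodal values, *Math. Comp.* **43** (1984), 117–133.

5. Hansen, E. R., and Sengupta, S. Bounding solutions of systems of equations using interval analysis, *BIT* **21** (1981), 203–211.

6. Houska, B., and Chachuat, B. Global optimization in Hilbert space, *Math. Program.* **173** (2019), 221–249.

7. Kearfott, R. B. Abstract generalized bisection and a cost bound, *Math. Comp.* **49** (1987), 187–202.

8. Kearfott, R. B. Preconditioners for the interval Gauss–Seidel method, *SIAM J. Numer. Anal.* **27** (1990), 804–822.

9. Pokotylo, M., and Manns, P. McCormick relaxations for PDE-constrained optimization on multi-dimensional domains, arXiv:2609.08614 (2026).

10. Rauch, J., and Taylor, M. Potential and scattering theory on wildly perturbed domains, *J. Funct. Anal.* **18** (1975), 27–59.

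11. Russo, D., and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration, *Advances in Neural Information Processing Systems* **26** (2013).

12. Schwandt, H. An interval arithmetic approach for the construction of an almost globally convergent method for the solution of the nonlinear Poisson equation, *SIAM J. Sci. Statist. Comput.* **5** (1984), 427–452.

13. Stroock, D. W., and Zheng, W. Markov chain approximations to symmetric diffusions, *Ann. Inst. H. Poincaré Probab. Statist.* **33** (1997), 619–649.

14. Xu, J., and Yap, C. Effective subdivision algorithm for isolating zeros of real systems of equations, with complexity analysis, arXiv:1905.03505 (2019).

15. Yamamura, K., Kawata, H., and Tokue, A. Interval solution of nonlinear equations using linear programming, *BIT* **38** (1998), 186–199.
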